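\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\jb}{\bar{\jmath}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{An invariant pair approach to the real factorization of semisimple matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

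\begin{abstract}
A monic complex matrix polynomial with semisimple eigenvalues has a solvent and splits into linear factors. We study the real counterpart of this classical theorem. Factorization into real linear and quadratic factors holds for sizes $n\leq 2$ and fails for every $n\geq 3$: we construct real monic $n\times n$ polynomials of degree $2^{\lceil n/2\rceil}$, with simple eigenvalues, that have no proper real monic factor. Our main result is that a real fundamental theorem of algebra holds nevertheless. Every real monic $n\times n$ matrix polynomial with semisimple eigenvalues, whatever its degree, is a product of real monic factors of degree at most $2^{O(n^4)}$. The proof combines Lov\'asz's matroid parity theorem with a recurrence theorem on spectral curves.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A solvent of an $n\times n$ matrix polynomial $P(\lambda)=\sum_{i=0}^{\ell}A_i\lambda^i$ is a matrix $S$ with $\sum_i A_iS^i=0$; equivalently, $\lambda I-S$ is a right factor of $P$. Barkatou, Boito and Segura Ugalde \cite{BBS} compute solvents from invariant pairs, that is, from solutions $(X,S)$ of $\sum_iA_iXS^i=0$. A contour selects $n$ eigenvalues, and the resulting pair gives the solvent $XSX^{-1}$ if $X$ is invertible. More generally, an invariant pair of size $dn$ gives a monic right factor of degree $d$ if the matrix
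\begin{equation}\label{eq:stack}
\begin{bmatrix} X\\ XS\\ \vdots\\ XS^{d-1}\end{bmatrix}
\end{equation}
is invertible. If $P$ is monic and its eigenvalues are semisimple, a suitable pair of size $n$ always exists over $\C$, and repeating the step splits $P$ into linear factors. This matrix form of the fundamental theorem of algebra can be found in \cite[Ch.~3]{GLR}; see also \cite{MM} and \cite{DTW}. Krupnik \cite{Krupnik} extended it to Jordan chains of length two.

What remains of this theorem over the real numbers? For a real factor, the selected eigenpairs must be closed under conjugation, so real solvents need not exist. The scalar case suggests that linear and quadratic factors should suffice. So does the fact that a regular real matrix polynomial is equivalent to a block triangular one of the same degree, with diagonal blocks of size at most two \cite{TZ,TTZ}.

The answer turns out to be different. Let $\ell^*(n)$ be the least number, possibly infinite, such that every real monic $n\times n$ matrix polynomial with semisimple eigenvalues is a product of real monic factors of degree at most $\ell^*(n)$. We prove that $\ell^*(1)=\ell^*(2)=2$ and that
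\begin{equation}\label{eq:main}
2^{\lceil n/2\rceil}\;\leq\;\ell^*(n)\;\leq\;2^{Cn^4}\qquad\text{for all } n,
\end{equation}
where $C$ is an absolute constant. Thus irreducible factors may have exponentially large degree, but their degree is bounded in terms of the size alone.

The lower bound comes from an explicit trigonometric family. Most of our work goes into the upper bound. Selecting conjugate eigenpairs so that \eqref{eq:stack} is invertible is a matroid parity problem, and Lov\'asz's theorem \cite{Lovasz80} provides an obstruction whenever it has no solution. We show that obstructions in sufficiently large even degrees, small compared with $\ell$, force almost all the eigenvectors of $P$ to be eigenvectors of one rational matrix of small degree. Each missing degree then gives a nonzero section of a sheaf on the spectral curve of this matrix. An exterior algebra argument shows that such sections cannot exist for too long a run of degrees.

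Earlier work on the existence and number of solvents, such as \cite{DTW,HK,Slusky}, mostly concerns the complex field. Real factorizations have been studied for rational matrix functions \cite{BGKR}, where the factors need not be polynomials, and for positive semidefinite matrix polynomials \cite{GW}. Block triangular forms over arbitrary fields are given in \cite{ADHM}. We are not aware of an earlier proof that $\ell^*(n)$ is finite, or that it is unbounded in $n$. Besides Lov\'asz's theorem, we borrow two ideas: the passage from matrices to sheaves on spectral curves (see, e.g., \cite{Beauville}), and the exterior algebra proof of the two families theorem \cite{Lovasz77,Frankl}.

Section \ref{sec:prelim} fixes the notation and settles the case $n=2$. The lower bound is Theorem \ref{thm:lower} in Section \ref{sec:lower}, where we also compare the real factors of a polynomial with those of its triangularization. Section \ref{sec:obstr} analyzes the obstructions and Section \ref{sec:curves} proves the recurrence theorem. The upper bound, Theorem \ref{thm:main}, follows in Section \ref{sec:main}.

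\section{Matrix polynomials and invariant pairs}\label{sec:prelim}

Throughout, $P$ is a monic $n\times n$ matrix polynomial of degree $\ell$. Let $V=\C[\lambda]^{1\times n}$, and let $V_d\subset V$ be the space of row vectors of degree less than $d$, so that $\dim V_d=dn$.

\begin{definition}
A divisor of $P$ is a monic matrix polynomial $Q$ such that $P=\widetilde PQ$ for some matrix polynomial $\widetilde P$. A real $P$ is irreducible if it has no real divisor of degree $d$ with $0<d<\ell$. We call $P$ semisimple if its block companion matrix is diagonalizable over $\C$.
\end{definition}

Semisimplicity means that $\lambda$ acts diagonalizably on $V/VP$. If $P=\widetilde PQ$, this module has the submodule $VQ/VP\cong V/V\widetilde P$ and the quotient $V/VQ$. Hence monic factors of a semisimple polynomial are semisimple.

To a pair $(\lambda_j,x_j)\in\C\times\C^n$ we attach the functional
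$$
\varphi_j(p)=p(\lambda_j)x_j,\qquad p\in V.
$$
If $X$ has columns $x_j$ and $S=\diag(\lambda_j)$, the columns of \eqref{eq:stack} are the restrictions of the $\varphi_j$ to $V_d$. For $d=\ell$ and $P(\lambda_j)x_j=0$, they are eigenvectors of the companion matrix. So a semisimple $P$ has eigenpairs $(\lambda_j,x_j)$, $j\in J$, whose functionals form a basis of $V_\ell^*$. We fix such a family.

For real $P$ we choose it with an involution $j\mapsto\jb$ such that $\lambda_{\jb}=\overline{\lambda_j}$ and $x_{\jb}=\overline{x_j}$, and such that $\jb=j$ when $\lambda_j$ is real. A subset of $J$ is \emph{symmetric} if the involution preserves it.

The next statement is a special case of the divisibility theory in \cite[Ch.~3]{GLR}.

\begin{proposition}\label{prop:div}
Suppose that the functionals of $dn$ pairs $(\lambda_j,x_j)$ form a basis of $V_d^*$. Then there is a unique monic $Q$ of degree $d$ with these eigenpairs. It is a divisor of every $P$ with these eigenpairs, and it is real if the family is closed under conjugation. If $P$ is real and has simple eigenvalues, every real divisor of $P$ arises in this way from a symmetric subset of $J$.
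\end{proposition}

\begin{proof}
The conditions $Q(\lambda_j)x_j=0$ prescribe the values of the $\varphi_j$ on each row of $Q-\lambda^dI$. This gives existence and uniqueness, and uniqueness gives reality. The rows of the remainder of $P$ on right division by $Q$ lie in $V_d$ and are annihilated by the $\varphi_j$, so they vanish. Finally, if $P$ has simple eigenvalues, so does any divisor. Its eigenpairs are eigenpairs of $P$, and their functionals form a basis of $V_d^*$. They form a symmetric set if the divisor is real.
\end{proof}

\begin{theorem}\label{thm:two}
Every real monic semisimple $2\times2$ matrix polynomial is a product of real monic factors of degree at most two.
\end{theorem}

\begin{proof}
It suffices to find a real divisor of degree one or two when $\ell\geq2$. If $x_j$ and $\overline{x_j}$ are independent for some $j$, use $\{j,\jb\}$. Otherwise each $x_j$ is a multiple of a real vector. Two real eigenvalues with independent eigenvectors then give a divisor of degree one. Two nonreal eigenvalues with independent eigenvectors give, together with their conjugates, a divisor of degree two.

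In the remaining case, the eigenvectors of the real eigenvalues share one direction and those of the nonreal eigenvalues share another. At most $\ell$ independent functionals on $V_\ell$ can share a direction, so each direction occurs $\ell$ times, with distinct eigenvalues. Two real eigenvalues and one conjugate pair give a divisor of degree two.
\end{proof}

\section{Irreducible polynomials of large degree}\label{sec:lower}

Although Theorem \ref{thm:two} holds, a $2\times2$ polynomial can miss a whole arithmetic progression of divisor degrees.

\begin{lemma}\label{lem:block}
Let $\theta,\beta\in\R$ be such that none of $\theta$, $\beta$, $\ell\theta+\beta$ lies in $\pi\Z$, and let $u_1,\ldots,u_\ell$ be distinct positive numbers. There is a real monic $2\times2$ polynomial of degree $\ell$, with the simple eigenvalues $\cos(\theta\pm\imath u_k)$, which has a real divisor of degree $d\in\{1,\ldots,\ell\}$ if and only if $d\theta+\beta\notin\pi\Z$.
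\end{lemma}

\begin{proof}
Put $x(w)=(1,\cos(w+\beta))^T$ and consider the pairs $(\cos w,x(w))$ for $w=\theta\pm\imath u_k$. They are closed under conjugation. The numbers $\cos w$ have imaginary parts $\mp\sin\theta\sinh u_k$, so they are distinct and nonreal.

Let $T_d$ be spanned by $\cos(dw+\beta)$ and the trigonometric polynomials of degree less than $d$. The map $p=(p_1,p_2)\mapsto p(\cos w)x(w)$ sends $V_d$ into $T_d$. It is injective, since the odd part of the image of $p$ is $-p_2(\cos w)\sin\beta\sin w$. Both spaces have dimension $2d$, so it is bijective.

A symmetric set of $2d$ pairs corresponds to a set $K$ of $d$ indices. A trigonometric polynomial of degree at most $d$ that vanishes at $\theta\pm\imath u_k$ for $k\in K$ is a constant multiple of
$$
\prod_{k\in K}\bigl(\cos(w-\theta)-\cosh u_k\bigr)=2^{1-d}\cos(dw-d\theta)+\text{terms of lower degree}.
$$
This product belongs to $T_d$ exactly when $d\theta+\beta\in\pi\Z$. Hence the $2d$ functionals form a basis of $V_d^*$ exactly when $d\theta+\beta\notin\pi\Z$. Apply Proposition \ref{prop:div}, first with $d=\ell$ to define the polynomial, and then to its divisors.
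\end{proof}

Consider a direct sum of real monic polynomials of degree $\ell$ whose eigenvalues are all distinct. The space $V_d$ and the functionals split according to the summands. By Proposition \ref{prop:div}, the sum has a real divisor of degree $d$ if and only if each summand has one.

\begin{theorem}\label{thm:lower}
For every $n\geq1$ there is an irreducible real monic $n\times n$ matrix polynomial of degree $2^{\lceil n/2\rceil}$ with simple eigenvalues.
\end{theorem}

\begin{proof}
Let $k=\lceil n/2\rceil$ and $\ell=2^k$. The scalar polynomial $\lambda^\ell+1$ has no real divisor of odd degree. For $i=1,\ldots,k-1$, Lemma \ref{lem:block} with $\theta=\pi/2^{i+1}$ and $\beta=\pi/2$ gives a block with no real divisor of degree $d\equiv2^i\pmod{2^{i+1}}$. These conditions exclude every $d$ with $0<d<2^k$. Take the direct sum, adding the scalar block $\lambda^\ell+2$ if $n$ is even, and choose the parameters in Lemma \ref{lem:block} so that the spectra are disjoint.
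\end{proof}

\begin{corollary}
For every nonempty $\cD\subseteq\{1,\ldots,\ell-1\}$ there is a real monic polynomial of degree $\ell$ and size $2|\cD|$, with simple eigenvalues, which has a real divisor of degree $d\in\{1,\ldots,\ell\}$ if and only if $d\notin\cD$.
\end{corollary}

\begin{proof}
For each $a\in\cD$ take a block with $\theta=1$ and $\beta=-a$, keeping the spectra disjoint.
\end{proof}

\begin{example}\label{ex:quartic}
The polynomial
$$
P(\lambda)=\begin{bmatrix}\lambda^4-\lambda^2-2&3\lambda&0\\ 3\lambda-3\lambda^3&\lambda^4-\lambda^2-2&0\\ 0&0&\lambda^4+1\end{bmatrix}
$$
has determinant $(\lambda^4-\lambda^2+1)(\lambda^4-\lambda^2+4)(\lambda^4+1)$, with twelve distinct nonreal roots. The last block excludes real divisors of degree one and three. The eigenvector of the first block at $\lambda_j$ is $(1,\overline{\lambda_j})^T$. On the rows $(1,0)$, $(\lambda,1)$, $(0,\lambda)$, both $\varphi_j$ and $\varphi_{\jb}$ take the values $1$, $\lambda_j+\overline{\lambda_j}$, $|\lambda_j|^2$. So two conjugate pairs impose at most two conditions on the span of these three rows, and there is no real quadratic divisor. Hence $P$ is irreducible.
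\end{example}

\begin{remark}
In \cite{BBS}, solvents of a triangularized polynomial are carried back to the original one under an invertibility assumption. For real divisors such a transfer can fail completely. The irreducible polynomial of Example \ref{ex:quartic} has the same Smith form as $\diag(\lambda^4-\lambda^2+1,\lambda^4-\lambda^2+4,\lambda^4+1)$, which is a product of two real monic quadratics.
\end{remark}

\section{Obstructions to real divisors}\label{sec:obstr}

In this section $P$ is real and semisimple. We identify $V_\ell$ with $\C^J$ through $p\mapsto(\varphi_j(p))_j$, and we multiply elements of $\C^J$ entrywise. We also write $\lambda$ for $(\lambda_j)_j\in\C^J$; on $V_{\ell-1}$ the two meanings of multiplication by $\lambda$ agree. Define $s,t\in\C^J$ by
$$
s_j=\lambda_j+\overline{\lambda_j},\qquad t_j=|\lambda_j|^2,\qquad\text{so that}\qquad\lambda^2=s\lambda-t.
$$

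\subsection{Matroid parity}

\begin{theorem}[Lov\'asz \cite{Lovasz80}]\label{thm:lovasz}
Consider a finite family of two-dimensional subspaces of a finite-dimensional real vector space. The largest number of members whose sum is direct equals the minimum of
$$
\dim K+\sum_a\left\lfloor\tfrac12\dim(K_a/K)\right\rfloor
$$
over all subspaces $K$ and finite families of subspaces $K_a\supseteq K$ such that each member either meets $K$ nontrivially or lies in some $K_a$.
\end{theorem}

\begin{lemma}\label{lem:obstr}
Suppose that $d$ is even, $2\leq d\leq\ell$, and $P$ has no real divisor of degree $d$. Then there are a subspace $U\subseteq V_d$, spanned by real polynomial vectors,  and a partition of $J$ into symmetric sets $J_0,\ldots,J_c$, possibly empty, with $1\leq c\leq dn$, for which the following hold. Write $e_a\in\C^J$ for the indicator of $J_a$, and put $r_a=\dim e_aU$.
\begin{enumerate}
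\item[(i)] There are numbers $\zeta_j\neq0$ such that $v_{\jb}=\zeta_jv_j$ for all $v\in U$ and $j\in J_0$.
\item[(ii)] Every $j$ with $\lambda_j$ real lies in $J_1$, and $r_a\geq2$ for $a\geq2$.
\item[(iii)] $\dim U>dn/2+\sum_{a\geq1}\lfloor r_a/2\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the dual of the space of real vectors in $V_d$. Take the plane spanned by $\mathrm{Re}\,\varphi_j$ and $\mathrm{Im}\,\varphi_j$ for each nonreal $\lambda_j$. Take also every plane spanned by two functionals with real eigenvalues, which we call real functionals. By Proposition \ref{prop:div}, no $dn/2$ of these planes have a direct sum. So Theorem \ref{thm:lovasz} gives $K$ and $K_a$ with value less than $dn/2$.

If two of the $K_a$ have intersection larger than $K$, replacing them by their sum does not increase the value. We may therefore assume that any two intersect in $K$.

Suppose that two real functionals are independent modulo $K$. They lie in a common $K_a$, say $K_1$. Any other real functional outside $K$ is independent of one of these two modulo $K$, so it also lies in $K_1$. If no two real functionals are independent modulo $K$, add their span with $K$ to the family, at no cost, and call it $K_1$. In both cases $K_1$ contains all real functionals.

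Let $U$ be the complexified annihilator of $K$. For $a=1,2,\ldots$ in turn, let $J_a$ consist of the indices not yet assigned for which $\varphi_j\in K_a\otimes\C$. Then $r_a\leq\dim(K_a/K)$, which gives (iii). Put in $J_0$ the unassigned indices and those sets $J_a$ with $a\geq2$ and $r_a\leq1$, and renumber. For $j\in J_0$ the plane of $\varphi_j$ meets $K$ but is not contained in it. So $\varphi_j$ and $\varphi_{\jb}$ are nonzero and proportional on $U$, which is (i). Finally, (ii) and (iii) give $c-1<dn/2$.
\end{proof}

Call $v\in\C^J$ \emph{aligned} if $v_{\jb}=\zeta_jv_j$ for all $j\in J_0$. Multiplication by $s$ or $t$ preserves this property. Since $\lambda_j\neq\lambda_{\jb}$ on $J_0$, we have:
\begin{equation}\label{eq:aligned}
\text{if $v$ and $\lambda v$ are both aligned, then $e_0v=0$.}
\end{equation}

\subsection{Rational matrices with the eigenvectors of $P$}\label{sec:moderate}

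The \emph{height} of a rational matrix or vector $R$ is the least $h$ such that $R=B/b$, with $B$ polynomial, $b$ a nonzero scalar polynomial, and both of degree at most $h$. The height of a sum or product is at most the sum of the heights.

\begin{lemma}\label{lem:identity}
If $v\neq0$ is a rational row vector of height $h$, there are at least $\ell-2h$ distinct eigenvalues $\lambda_j$ for which $v(\lambda_j)x_j$ is defined and nonzero.
\end{lemma}

\begin{proof}
Write $v=p/b$ with degrees at most $h$. Let $q$ be the product of $\lambda-z$ over the distinct numbers $z=\lambda_j$ with $\varphi_j(p)\neq0$. Every $\varphi_j$ annihilates $qp$, so $qp\notin V_\ell$ and $\deg q\geq\ell-h$. Now discard the roots of $b$.
\end{proof}

We use the following conventions in the rest of this section and in Section \ref{sec:main}. An integer $D\geq12n$ is given. A quantity is \emph{moderate} if it is at most $D^C$ for an absolute constant $C$. Only finitely many such constants occur, and we assume that
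\begin{equation}\label{eq:large}
\ell>D^{C_0},
\end{equation}
where the absolute constant $C_0$ is sufficiently large compared with them. A statement holds for \emph{almost all} $j$ if it holds whenever $\lambda_j$ lies outside a set of moderate size. By Lemma \ref{lem:identity}, a rational vector of moderate height is zero if its values $v(\lambda_j)x_j$ vanish for almost all $j$.

\begin{definition}
A rational $n\times n$ matrix $R$ of moderate height represents $g\in\C^J$ if $R(\lambda_j)x_j=g_jx_j$ for almost all $j$.
\end{definition}

A representing matrix is unique, by Lemma \ref{lem:identity}. If $R$ and $R'$ represent $g$ and $g'$, then $R+R'$ represents $g+g'$, and both $RR'$ and $R'R$ represent $gg'$. In particular, representing matrices commute.

\begin{lemma}\label{lem:represent}
Let $g\in\C^J$ and let $k$ be moderate. If $\dim(V_k+gV_k)\leq kn+h$ with $h<k$, then $g$ is represented by a matrix of height at most $h$.
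\end{lemma}

\begin{proof}
The pairs $(p,q)\in V\times V$ with $g_j\varphi_j(p)=\varphi_j(q)$ for all $j$ form a $\C[\lambda]$-module. Take a row reduced basis \cite[Sec.~6.3]{Kailath}, and let $(p_i,q_i)$, $i=1,\ldots,n'$, be its members of degree $k_i<k$. Counting in two ways the dimension of the part of the module in $V_k\times V_k$, we get
$$
\sum_{i=1}^{n'}(k-k_i)=2kn-\dim(V_k+gV_k)\geq kn-h>k(n-1).
$$
Thus $n'\geq n$. If the $p_i$ were dependent over $\C[\lambda]$, Cramer's rule would give a nontrivial relation $\sum b_ip_i=0$ with $\deg b_i\leq nk$. Then $\sum b_iq_i$ would lie in $V_\ell$ and be annihilated by every $\varphi_j$. It would be zero, contradicting the independence of the basis.

Hence $n'=n$ and $\sum k_i\leq h$. Let $M_1$ and $M_2$ have rows $p_i$ and $q_i$. Then $M_1^{-1}M_2$ represents $g$. Its height is at most $h$, because $\det M_1$ and the entries of $\mathrm{adj}(M_1)M_2$ are, up to sign, maximal minors of $[M_1\;M_2]$.
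\end{proof}

\subsection{The structure of an obstruction}

Inequality (iii) of Lemma \ref{lem:obstr} leaves very little room, as we now show.

\begin{proposition}\label{prop:structure}
In Lemma \ref{lem:obstr}, assume also \eqref{eq:large} and $12n\leq d\leq D$. Then $e_0,\ldots,e_c$ and $se_0$ are represented by matrices of height at most $11n$.
\end{proposition}

\begin{proof}
Put $U_a=e_aU$, $W=U+\lambda U\subseteq V_{d+1}$, $\omega=\dim(V_{d+1}/W)$, and
$$
G=\{v\in U:\lambda v\in U\},\qquad G_a=\{v\in U_a:\lambda v\in U_a\},\qquad\widehat G=\bigoplus_{a\geq1}G_a.
$$
Then $\dim W=2\dim U-\dim G$, and $G\subseteq\widehat G$ by \eqref{eq:aligned}.

\emph{Step 1: a dimension count.} Let $r_1'=r_1$ and $r_a'=2\lfloor r_a/2\rfloor$ for $a\geq2$. We claim that $\dim G_a\leq r_a'$. Only the case $a\geq2$ and $G_a=U_a$ needs proof. Then $U_a$ is the sum of its eigenspaces for multiplication by $\lambda$. The eigenvalues are nonreal, and the conjugation $v\mapsto(\overline{v_{\jb}})_j$ preserves $U_a$ and pairs the eigenspaces. So $r_a$ is even, and the claim holds.

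By (iii) we have $2\dim U\geq dn+\sum_{a\geq1}r_a'$. Therefore
\begin{equation}\label{eq:tight}
\omega+\sum_{a\geq1}(r_a'-\dim G_a)+\dim(\widehat G/G)\leq n,
\end{equation}
and every term on the left is nonnegative.

\emph{Step 2: we have $c\leq2n+1$.} Choose a nonzero $v_a\in G_a$ for each $a\geq2$ with $G_a\neq0$. These vectors have disjoint supports. Let $G'$ be the intersection of their span with $G$, and put $k=dn$.

Suppose that $\sum_{i=0}^k\lambda^iw_i=0$, where $w_i=\sum_a\xi_{ia}v_a\in G'$. For each $a$, the polynomial $\sum_i\xi_{ia}\lambda^i$ vanishes on the support of $v_a$. So it is zero unless that support involves at most $k$ distinct eigenvalues. Thus $w_i\in V_d$ is supported on at most $ck$ distinct eigenvalues, and $w_i=0$ by Lemma \ref{lem:identity}. It follows that
$$
(k+1)\dim G'\leq\dim V_{d+k}=k(n+1),
$$
so $\dim G'\leq n$. Hence there are at most $n+\dim(\widehat G/G)$ vectors $v_a$. Each $a\geq2$ with $G_a=0$ contributes at least two to the sum in \eqref{eq:tight}. This gives $c-1\leq2n$.

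Now put $\tau=\sum_{a\geq1}r_a-\dim G\geq0$. From \eqref{eq:tight} we obtain $\omega+\tau\leq3n$.

\emph{Step 3: the indicators.} The space $\widehat U=\bigoplus_{a\geq0}U_a$ equals $U+\bigoplus_{a\geq1}U_a$, and both summands contain $G$. So $\dim(\widehat U/U)\leq\tau$. The space $\widehat W=\widehat U+\lambda\widehat U$ contains every $e_aW$, and $\dim(\widehat W/W)\leq2\tau$. Consequently
$$
\dim(V_{d+1}+e_aV_{d+1})-\dim V_{d+1}\leq\omega+2\tau\leq6n.
$$

\emph{Step 4: the vector $se_0$.} Let $U_0'=\{v\in U_0:\lambda^2v\in U_0+\lambda U_0\}$. Since $U_0+\lambda U_0=e_0W$, its codimension in $U_0$ is at most $\dim(e_0V_{d+2}/e_0W)\leq n+\omega$.

For $v\in U_0'$ write $\lambda^2v=\lambda v'+v''$ with $v',v''\in U_0$. Then $\lambda(sv-v')=tv+v''$, so $sv=v'$ by \eqref{eq:aligned}. Thus $sU_0'\subseteq U_0$. It follows that $se_0W=sU_0+\lambda sU_0$ has dimension at most $2(n+\omega)$ modulo $\widehat W$, and
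$$
\dim(V_{d+1}+se_0V_{d+1})-\dim V_{d+1}\leq\omega+2\tau+2(n+\omega)\leq11n.
$$
Lemma \ref{lem:represent} with $k=d+1$ completes the proof.
\end{proof}

\section{Recurrence on spectral curves}\label{sec:curves}

This section does not involve $P$. We use standard facts on curves and coherent sheaves from \cite{Hartshorne}. Let $R\in\C(\lambda)^{n\times n}$ act on rational row vectors from the right. Let $\Phi(\lambda,\mu)$ be its minimal polynomial over $\C(\lambda)$, scaled so that its coefficients are coprime elements of $\C[\lambda]$.

\begin{definition}
The matrix $R$ is balanced if $\Phi$ is squarefree and each irreducible factor of $\Phi$ has the same degree in $\lambda$ as in $\mu$.
\end{definition}

Let $R$ be balanced, of height at most $\rho$. The algebra $\C(\lambda)[R]$ is the ring of rational functions on a disjoint union $\cC$ of smooth projective curves $\cC_i$, one for each factor of $\Phi$. The function $\mu$ acts as $R$. On $\cC_i$ the functions $\lambda$ and $\mu$ have the same degree $\delta_i\geq1$, so the genus of $\cC_i$ is at most $(\delta_i-1)^2$. Moreover $\delta=\sum\delta_i\leq n$.

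Let $\pi:\cC\to\PP^1$ be the map $\lambda$. Let $\cV=\cO_{\PP^1}^n$ be the sheaf of regular row vectors. Twisting at infinity, we have $V_k=H^0(\cV(k-1))$.

\begin{lemma}\label{lem:conductor}
There is an effective divisor $\Delta$ on $\PP^1$, of degree at most $n\rho+n^3$, such that $(\pi_*\cO_\cC)(-\Delta)$ maps $\cV$ into itself.
\end{lemma}

\begin{proof}
Regard the coefficients of $\Phi$ as binary forms of degree $\delta$, and let $b_0$ be the coefficient of $\mu^\delta$. Write $R=B/b$ with forms of degree $\rho$. Locally on $\PP^1$, the function $b_0\mu$ is integral and generates $\C(\lambda)[R]$. Its discriminant $b_1$ is a nonzero form of degree $\delta^2(\delta-1)$, and $b_1\pi_*\cO_\cC$ lies in the module generated by $(b_0\mu)^i$, $0\leq i<\delta$. Each $b^{\delta-1}(b_0\mu)^i$ preserves $\cV$ locally. So we may take for $\Delta$ the divisor of $b^{\delta-1}b_1$.
\end{proof}

Let $\Omega\subset\PP^1$ consist of $\infty$, the support of $\Delta$ and the poles of $R$. All poles of $\mu$ lie above $\Omega$. Call $\alpha\in\C$ \emph{admissible} if neither $\lambda-\alpha$ nor $\mu-\alpha$ has a zero above $\Omega$. For such $\alpha$, let $\Sigma\subset\C$ be the image under $\pi$ of the zeros of
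$$
f=(\lambda-\alpha)(\mu-\alpha).
$$
The function $f$ has degree $2\delta_i$ on $\cC_i$ and has no pole above $\Sigma$. Given a finite subset of $\C$, all but finitely many $\alpha$ are admissible and have $\Sigma$ disjoint from it.

Let $L$ be the space of rational row vectors with no pole in $\Sigma$, and put
$$
H_m(R,\alpha)=V_m\cap L(R-\alpha I)^m,\qquad m\geq1.
$$
This space is defined by $mn$ linear conditions on $mn$ unknowns. We show that these square systems cannot stay singular for too long.

\begin{theorem}\label{thm:recurrence}
Let $R$ be balanced, of height at most $\rho$, and let $\alpha$ be admissible. Let $m_0\geq1$ and $N\geq n\rho+n^3+2n$ be integers. Then $H_{km_0}(R,\alpha)=0$ for some $k$ with $1\leq k\leq4^{nN}$.
\end{theorem}

\begin{proof}
The sheaf of algebras $\cO_{\PP^1}+(\pi_*\cO_\cC)(-\Delta)$ defines a reduced projective curve $\cC'$, finite over $\PP^1$. It has normalization $\cC$ and agrees with $\cC$ away from $\Delta$. By Lemma \ref{lem:conductor}, $\cV$ is a torsion-free sheaf on $\cC'$. The zero divisor $\Xi$ of $\mu-\alpha$ lies in the smooth part of $\cC'$. For $k\in\Z$ put
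$$
\cL_k=\cO_{\cC'}(-k\Xi)(k),\qquad\cE_k=\cV(-1)\otimes\cL_k,
$$
where integer twists are pulled back from $\PP^1$. As $R$ is balanced, the line bundle $\cL_k$ has degree zero on every component. We have $H^0(\cE_0)=0$. Since $\mu-\alpha$ generates the ideal of $\Xi$ above $\Sigma$, we also have $H^0(\cE_m)=H_m(R,\alpha)$ for $m\geq1$.

We claim that $\cL_k(N)$ is globally generated for every $k$. The direct image of $\cL_k(N-1)$ on $\PP^1$ contains, with finite colength, the direct image of a line bundle on $\cC$ whose degree on $\cC_i$ is
$$
(N-1-\deg\Delta)\delta_i\geq(2n-1)\delta_i>2(\delta_i-1)^2-2.
$$
The latter bundle has no first cohomology, and therefore neither has $\cL_k(N-1)$. So the direct image of $\cL_k(N)$ is a sum of line bundles of nonnegative degree. This proves the claim.

We can thus choose sections $g_k$ of $\cL_k(N)$ and $g_k'$ of $\cL_{-k}(N)$ with finitely many zeros and no common zero. They define the subspaces
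$$
X_k=g_kH^0(\cE_{-k}(N)),\qquad Y_k=g_k'H^0(\cE_k(N))
$$
of the fixed space $H^0(\cE_0(2N))=V_{2N}$. If $v\in X_k\cap Y_k$, then $v/(g_kg_k')$ is a rational section of $\cE_0$ that is regular wherever $g_k$ or $g_k'$ is nonzero. It is therefore regular everywhere, and so it is zero. Hence $X_k\cap Y_k=0$. On the other hand, a nonzero $p\in H^0(\cE_{k-i})$ gives a nonzero element $g_ig_k'p$ of $X_i\cap Y_k$.

Suppose that the theorem is false, and let the indices run through $0,m_0,\ldots,4^{nN}m_0$. Then $X_i\cap Y_k\neq0$ whenever $i<k$. We conclude as in \cite{Lovasz77,Frankl}. Let $\xi_k$ and $\eta_k$ be the exterior products of bases of $X_k$ and $Y_k$. We have $\xi_k\wedge\eta_k\neq0$, and $\xi_i\wedge\eta_k=0$ for $i<k$. So the $4^{nN}+1$ elements $\xi_k$ are linearly independent. But the exterior algebra of $V_{2N}$ has dimension $4^{nN}$, a contradiction.
\end{proof}

\section{Factorization into real factors of bounded degree}\label{sec:main}

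We return to a real semisimple $P$ and to the conventions of Section \ref{sec:moderate}. One balanced matrix accounts for all the missing degrees at once.

\begin{proposition}\label{prop:reduction}
Assume \eqref{eq:large}. Let $\cD$ be a set of even integers in $[12n,D]$, none of which is the degree of a real divisor of $P$. Then there are a balanced matrix $R$ of height at most $23n^2$ and an admissible $\alpha$ such that $H_m(R,\alpha)\neq0$ whenever $2m\in\cD$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction of $R$.} Apply Lemma \ref{lem:obstr} and Proposition \ref{prop:structure} to each $d\in\cD$. The indicators $e_0$ for the various $d$ are represented by commuting idempotent matrices. Choose $\varepsilon_1,\ldots,\varepsilon_q$ among these indicators successively, so that each lowers the rank of the matrix representing $\prod_i(1-\varepsilon_i)$, until this is no longer possible. Then $q\leq n$. Put $\varepsilon=1-\prod_i(1-\varepsilon_i)$. For each $d\in\cD$ the vector $(1-\varepsilon)e_0$ is represented by zero, so $\varepsilon_j=1$ for almost all $j\in J_0$.

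Let $\nu=s\varepsilon-\lambda$. Thus $\nu_j=\overline{\lambda_j}$ if $\varepsilon_j=1$, and $\nu_j=-\lambda_j$ otherwise. The identity
$$
s\varepsilon=s\varepsilon_1+(1-\varepsilon_1)\bigl(s\varepsilon_2+(1-\varepsilon_2)(\cdots)\bigr)
$$
shows that $\nu$ is represented by a matrix $R$ of height at most $22n^2+1\leq23n^2$.

\emph{Step 2: $R$ is balanced.} Write $R=B/b$. The minimal polynomial $\Phi$ divides $\det(b\mu I-B)$, so it has moderate degree, and $\Phi(\lambda_j,\nu_j)=0$ for almost all $j$. Let $\Psi$ be an irreducible factor, of total degree $k$. The matrix $(\Phi/\Psi)(\lambda,R)$ is nonzero and has moderate height. By Lemma \ref{lem:identity}, there are more than $2k^2$ distinct eigenvalues $\lambda_j$ with
$$
\Psi(\lambda_j,\nu_j)=0\neq(\Phi/\Psi)(\lambda_j,\nu_j).
$$
In particular, $\Psi$ is a simple factor. If $\Psi$ is a constant multiple of $\lambda+\mu$, its two degrees agree. If not, at most $k$ of these eigenvalues have $\nu_j=-\lambda_j$, so $\Psi$ has more than $k^2$ zeros of the form $(z,\bar z)$. They are also zeros of $\overline\Psi(\mu,\lambda)$, where $\overline\Psi$ has the conjugate coefficients. By B\'ezout's theorem the two polynomials are proportional, and again the two degrees of $\Psi$ agree.

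\emph{Step 3: a space of $dn$ conditions.} Choose an admissible $\alpha$ such that $\Sigma$ avoids the poles of the matrices representing the $e_a$, for all $a$ and all $d\in\cD$. The function $f$ acts as the matrix $F=(\lambda-\alpha)(R-\alpha I)$.

Fix $d=2m\in\cD$, with its data $U$, $J_a$, $r_a$. Let $E_a$ represent $e_a$, and let $n_a$ be its rank. The $E_a$ are idempotents with pairwise products zero and sum $I$, and they commute with $R$. Hence
$$
L/LF^m=\bigoplus_{a=0}^cLE_a/LE_aF^m,\qquad\dim(LE_a/LE_aF^m)=2mn_a.
$$
To see the dimension formula, note that by Lemma \ref{lem:conductor} the space $LE_a$ is a finitely generated torsion-free module over the functions on $\cC$ that are regular above $\Sigma$. Its ranks $\sigma_i$ on the components satisfy $\sum\sigma_i\delta_i=n_a$, and $f$ has $2\delta_i$ zeros on $\cC_i$, all above $\Sigma$.

We bound the dimension of the image of $U$ in each summand. If $p\in U$ and $e_ap=0$ in $\C^J$, then $pE_a=0$ by Lemma \ref{lem:identity}. So $\dim UE_a\leq r_a$, and for $a\geq1$ the image has dimension at most
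\begin{equation}\label{eq:classes}
\min(r_a,2mn_a)\leq mn_a+\lfloor r_a/2\rfloor.
\end{equation}

\emph{Step 4: the summand $a=0$.} Since $f$ is nonconstant on every component, the field $\C(F)$ acts on rational row vectors. Let $\cU$ be the span of $UE_0$ over this field. We claim that $\dim_{\C(F)}\cU\leq n_0$.

Suppose that $v_0,\ldots,v_{n_0}\in UE_0$ are independent over $\C(F)$. The vectors $v_i$ and $\lambda v_i$ generate a vector bundle $\cW$ on $\cC$, whose ranks $\sigma_i$ satisfy $\sum\sigma_i\delta_i\leq n_0$. These vectors have moderate height. By Lemma \ref{lem:conductor}, $\pi_*\cW$ therefore lies in a twist of $\cV$ by a divisor of moderate degree, and $h=\dim H^0(\cW)$ is moderate.

Let $\Pi$ be the polar divisor of $f$. Then $\dim H^0(\cW(h\Pi))\leq h+2n_0h$. This space contains the $2(n_0+1)(h+1)$ vectors $v_iF^k$ and $\lambda v_iF^k$ with $0\leq k\leq h$. So they satisfy a nontrivial linear relation
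$$
w+\lambda w'=0,
$$
where $w$ and $w'$ are combinations of the $v_iF^k$. Both have moderate height.

The matrix $F$ represents $(\lambda-\alpha)(\nu-\alpha)$. For almost all $j\in J_0$, this vector takes the same value $(\lambda_j-\alpha)(\overline{\lambda_j}-\alpha)$ at $j$ and at $\jb$. So the values of $w$ and $w'$ satisfy the alignment equation for almost all $j\in J_0$. As in \eqref{eq:aligned}, the values of $w'$ vanish for almost all $j\in J_0$. They also vanish for almost all $j\notin J_0$, because $w'=w'E_0$. Lemma \ref{lem:identity} gives $w'=0$, and then $w=0$. This contradicts the independence of the $v_i$ and proves the claim.

Put $M=\cU\cap L$. Then $UE_0\subseteq M$ and $M\cap LF^m=MF^m$. Elements of $M$ that are independent over $\C$ modulo $MF$ are independent over $\C(F)$: given a relation with coefficients in $\C[F]$, cancel the common power of $F$ and reduce modulo $MF$. Hence $\dim(M/MF)\leq n_0$. The image of $U$ in the summand $a=0$ therefore has dimension at most $\dim(M/MF^m)\leq mn_0$.

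\emph{Step 5: conclusion.} By Step 4 and \eqref{eq:classes}, the image of $U$ in $L/LF^m$ has dimension at most $mn+\sum_{a\geq1}\lfloor r_a/2\rfloor$. By Lemma \ref{lem:obstr}(iii), this is less than $\dim U$. So there is a nonzero $p\in V_{2m}\cap LF^m$. The vector $p/(\lambda-\alpha)^m$ lies in $L(R-\alpha I)^m$, and in particular has no pole at $\alpha\in\Sigma$. It is therefore a nonzero element of $H_m(R,\alpha)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every real monic semisimple $n\times n$ matrix polynomial is a product of real monic matrix polynomials of degree at most $2^{Cn^4}$.
\end{theorem}

\begin{proof}
Put $N=26n^3$ and $D=12n\cdot4^{nN}$, and let $\cD=\{12nk:1\leq k\leq4^{nN}\}$. Suppose that $\ell>D^{C_0}$ and that $P$ has no real divisor with degree in $\cD$. Proposition \ref{prop:reduction} gives $R$ and $\alpha$ with $H_{6nk}(R,\alpha)\neq0$ for all $1\leq k\leq4^{nN}$. This contradicts Theorem \ref{thm:recurrence} with $\rho=23n^2$ and $m_0=6n$.

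So whenever $\ell>D^{C_0}$, there is a real divisor of positive degree at most $D$. The quotient is real, monic and semisimple. Induction on $\ell$ gives a factorization with all degrees at most $D^{C_0}$, which is bounded by $2^{Cn^4}$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:main} give \eqref{eq:main}. The eigenvalues in Lemma \ref{lem:block} lie on a hyperbola or a line. The proof above shows that, for large $\ell$, some algebraic curve is unavoidable.

\begin{corollary}
There is an absolute constant $C$ with the following property. Let $P$ be real, monic and semisimple, and let $d$ be even with $12n\leq d\leq\ell$. If $P$ has no real divisor of degree $d$, there is a nonzero polynomial $\Phi$, of degree at most $n$ in each variable, such that $\Phi(z,\bar z)=0$ for at least $\ell-d^C$ distinct eigenvalues $z$ of $P$.
\end{corollary}

\begin{proof}
We may assume $\ell>d^{C_0}$. Follow the proof of Proposition \ref{prop:reduction} with $D=d$ and $\cD=\{d\}$. If $E_0=0$, then $R=-\lambda I$. In that case $H_{d/2}(R,\alpha)$ consists of vectors of degree less than $d/2$ that are divisible by $(\lambda+\alpha)^{d/2}$, so it is zero, a contradiction. Hence $E_0\neq0$. By Lemma \ref{lem:identity}, the number of distinct eigenvalues in $J_0$ is at least $\ell$ minus a moderate quantity. The minimal polynomial $\Phi$ of $R$ vanishes at $(\lambda_j,\overline{\lambda_j})$ for almost all $j\in J_0$.
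\end{proof}

\begin{remark}
Theorem \ref{thm:main} needs some restriction on Jordan chains. The classical example
$$
P(\lambda)=\begin{bmatrix}\lambda^\ell&-1\\0&\lambda^\ell\end{bmatrix}
$$
has no divisor of degree $d$ with $0<d<\ell$, even over $\C$. Indeed, $(p_1,p_2)\mapsto p_1+\lambda^\ell p_2$ identifies $V/VP$ with $\C[\lambda]/(\lambda^{2\ell})$. A divisor of degree $d$ would make $V_d$ map onto $\C[\lambda]/(\lambda^{2d})$, but the image misses $\lambda^d$.
\end{remark}

\section{Conclusion}

For monic matrix polynomials with semisimple eigenvalues, the real and complex factorization theories differ much more than in the scalar case. Over $\C$ all irreducible factors are linear. Over $\R$ their degree is bounded in terms of the size, and the best bound grows at least exponentially.

We have not determined $\ell^*(n)$ for any $n\geq3$, and we do not know whether $\ell^*(n)=2^{O(n)}$. It would also be interesting to know whether Theorem \ref{thm:main} extends to Jordan chains of bounded length, with a bound depending on that length. A nonreal chain and its conjugate then span more than two dimensions, so Theorem \ref{thm:lovasz} no longer applies directly.

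\end{document}
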